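# On the Probable Minimizers of a Sum of Known and Unknown Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one term in a sum of convex functions is unknown, the minimizer of the sum can range over a region of full dimension. We ask where it lies when the unknown function has an arbitrary shape but a uniformly random orientation. We show that such a function acts like an isotropic quadratic. The minimizer is, to any prescribed accuracy, a proximal point of the known function, taken in a direction whose density on the sphere is polynomially bounded. This holds in finite dimension, without separability or differentiability. When the unknown function is smooth and its minimizer lies in a ball, we give a necessary and sufficient condition for a distribution to be that of the minimizer, up to Wasserstein distance $O(\sqrt{\log n/n})$. The possible distributions form a two-parameter family. When both functions are randomly oriented, the uncertainty radius drops from order $\kappa^{1/2}$ to order $\kappa^{1/4}$, where $\kappa$ is the condition number, and we find its exact high-dimensional value.

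## I. Introduction

Objectives in learning, estimation and control are often sums of convex terms, some of which are unavailable to the party that needs the minimizer. That party must then infer the location of the minimizer from the terms it has and from general information about the others.

Kuwaranancharoen and Sundaram [1] posed this problem for one known convex function and one unknown strongly convex function whose minimizer lies in a given region. They derived a necessary condition for a point to minimize the sum and tested it on a grid. Two unknown functions were treated in [2]. Zamani, Glineur and Hendrickx [3] obtained exact descriptions of such sets, along with a tight bound of order $\sqrt\kappa$ on their size. These are worst-case results, in which the unknown function may be aligned with the known one in the least favorable way.

In this paper we keep the worst case over the *shape* of the unknown function, but assume that it has no preferred *orientation*. Theorem 1 bounds the probability that the minimizer falls in any given set by a polynomial multiple of the corresponding probability for a randomly centered isotropic quadratic. Theorem 2 determines which distributions of the minimizer can occur. Theorem 3 gives the sharp radius when both functions are randomly oriented.

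The closest results come from high-dimensional statistics. The convex Gaussian min-max theorem reduces problems with Gaussian matrices to proximal problems [4], [5], and has been adapted to least squares with orthonormal rows [6]. Kinematic formulas give intersection probabilities for randomly rotated cones [7] and averages of valuations for convex functions [8]. For general rotation-invariant data, a proximal description arises from vector approximate message passing [9], whose iterates can be followed asymptotically even for nonseparable maps [10]. For minimizers, the description has been proved in the limit $n\to\infty$ with separable losses and penalties [11], [12].

The form of our answer is thus anticipated by [9]–[12]. To our knowledge, the comparison inequality for arbitrary events is new, as is the finite-dimensional description with nonseparable functions on both sides of the rotation. Our proof uses a density formula of Kac–Rice type, a tool applied to Gaussian empirical risks in [13]. Instead of evaluating the formula, we bound it by observing that it must integrate to one for every choice of the known function.

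### An Example Scenario

Suppose an entity holds a convex loss $f^k$, which may include constraints and regularizers. An independent data set, which it cannot access, contributes
$$f^u(x)=\ell(Dx;y)+\tfrac{\sigma}{2}\|x\|^2,$$
where $\ell(\cdot\,;y)$ is convex. Assume that the distribution of the feature matrix $D$ is unchanged by right multiplication by orthogonal matrices. Its rows may be dependent or heavy-tailed. Assume also that the labels $y$ depend on the features only through their projection onto a low-dimensional subspace $S$, as in linear or logistic regression.

The distribution of $f^u$ is then invariant under rotations that fix $S$. Our results locate the minimizer of $f^k+f^u$ without knowledge of $\ell$, the label noise or the spectrum of $D$, beyond a bound on subgradients.

## II. Notation and Preliminaries

### A. Sets and Probability

The letter $c$ denotes absolute constants and $C$ denotes constants depending only on $\kappa$. Both may change from line to line. We write $E^\varepsilon$ for the closed $\varepsilon$-neighborhood of a set $E$, and $W_2$ for the quadratic Wasserstein distance.

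Densities of random unit vectors are taken with respect to the uniform probability measure $\omega$ on the sphere, and $\theta$ denotes a vector with distribution $\omega$. The area $a_d$ of the unit sphere of $\mathbb R^d$ satisfies $a_d\le 2a_{d-1}$ for $d\ge3$. We use two standard facts on this sphere, for $d\geq 3$.

* **Concentration** [16]. If $\chi$ is $1$-Lipschitz, then $\mathbb P(|\chi(\theta)-\mathbb E\chi(\theta)|>\tau)\le2e^{-d\tau^2/c}$.
* **Transportation** [17]. If $u$ has density at most $\Lambda$, then $W_2(u,\theta)^2\le 2\log\Lambda/(d-2)$.

### B. Linear Algebra

Let $\wedge^jA$ be the $j$-th exterior power of $A$. For $B\succ0$, put $H_j(B)=\det(B)\wedge^jB^{-1}\succ0$. Then
$$\det(\tau A+B)=\sum_{j=0}^n\tau^j\operatorname{tr}\big(\wedge^jA\;H_j(B)\big),\tag{1}$$
and all coefficients are nonnegative when $A\succeq0$. Averaging this expansion over rotations underlies finite free convolution [14].

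Suppose $M\succeq0$ acts on $\wedge^j\mathbb R^n$ and commutes with $\wedge^jO$ for every orthogonal $O$ that fixes pointwise a given subspace of dimension $l<n$. Then
$$\|M\|\le n^{l}\binom nj^{-1}\operatorname{tr}M.\tag{2}$$
Indeed, $\wedge^j\mathbb R^n$ is a direct sum of copies of the irreducible representations $\wedge^i\mathbb R^{n-l}$ of $\mathrm O(n-l)$, with $j-l\le i\le j$ and $0\le i\le n-l$. Each eigenspace of $M$ contains one of them, and so has dimension at least $\binom{n-l}{i}\ge n^{-l}\binom nj$.

### C. Convex Functions

All convex functions are closed and proper. For $\kappa>1$, write $\kappa_\pm=(\kappa\pm1)/2$. By [18, Theorem 4], finitely many triples $(x_i,p_i,\varphi_i)$ are the points, gradients and values of a $1$-strongly convex function with $\kappa$-Lipschitz gradient if and only if, for all $i,j$,
$$4\kappa_-\big|\varphi_i-\varphi_j-\tfrac12\langle p_i+p_j,\Delta x\rangle\big|\le\kappa_-^2\|\Delta x\|^2-\|\Delta p-\kappa_+\Delta x\|^2,\tag{3}$$
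where $\Delta x=x_i-x_j$ and $\Delta p=p_i-p_j$. In particular, such a function satisfies
$$\|\Delta p-\kappa_+\Delta x\|\le\kappa_-\|\Delta x\|.\tag{4}$$

## III. Problem Statement

Let $S\subset\mathbb R^n$ be a subspace of dimension $q$, possibly zero, with $d=n-q\ge3$. Write $x^\perp$ for the projection of $x$ onto $S^\perp$. Let $U$ be Haar distributed on the group $\mathcal O_S$ of orthogonal maps that fix $S$ pointwise. We study
$$x^*=\arg\min_x\ f^k(x)+f^u(x),\qquad f^u(x)=g(U^Tx).$$

The known function $f^k:\mathbb R^n\to(-\infty,\infty]$ is convex and has a minimizer $b$ with $\|b\|\le r$. The unknown function $g:\mathbb R^n\to\mathbb R$ is $\sigma$-strongly convex and satisfies $\|p\|\le L(\|x\|+r)$ for all $p\in\partial g(x)$. We choose units in which $\sigma=r=1$, so that $L$ equals $\kappa=L/\sigma$.

Our goal is to describe the distributions that $x^*$ can have as $g$ varies. The description uses the nonexpansive proximal maps
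$$P_\gamma(y)=\arg\min_x\ f^k(x)+\tfrac\gamma2\|x-y\|^2 .$$
For every $\gamma>0$, they satisfy
$$-p\in\partial f^k(x)\iff x=P_\gamma(x-p/\gamma).\tag{5}$$

**Remark 1.** A random function with an $\mathcal O_S$-invariant distribution, as in the example scenario, can be generated by drawing $g$ and then an independent $U$. Our bounds are uniform in $g$, so they apply conditionally on $g$.

## IV. Analysis for General Unknown Functions

In this section $\theta$ is uniform on the unit sphere of $S^\perp$.

**Theorem 1.** *Let $0<\varepsilon\le1$ and $\Lambda=(n\kappa/\varepsilon)^{c(q+1)}$. One can define, jointly with $U$, a random unit vector $\hat u\in S^\perp$ and random parameters $\gamma\ge1$, $\rho\ge0$, $\mu\in S$ such that*
$$\|x^*-P_\gamma(\mu+\rho\hat u)\|\le\varepsilon\quad\text{almost surely},$$
*the density of $\hat u$ is at most $\Lambda$, and $(\gamma,\rho,\mu)$ takes at most $\Lambda$ values. Consequently, for every Borel set $E$,*
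$$\mathbb P(x^*\in E)\le\Lambda^2\sup_{\gamma\ge1,\ \rho\ge0,\ \mu\in S}\mathbb P\big(P_\gamma(\mu+\rho\theta)\in E^\varepsilon\big).\tag{6}$$

The proof rests on two lemmas. For convex functions $f_1,f_2$, define
$$\Gamma_1=\{(x,p):-p\in\partial f_1(x)\},\qquad\Gamma_2=\{(x,p):p\in\partial f_2(x)\}.$$
Orthogonal maps act on both components of $z=(x,p)$. Put
$$e_U(z)=\operatorname{dist}(z,\Gamma_1)+\operatorname{dist}(z,U\Gamma_2).$$

**Lemma 1.** *Let $(f_1,f_2)=(f^k,g)$, $z=(x,p)$ and $e=e_U(z)$. Then*
$$\|z\|\le6\kappa^2(1+e),\qquad \|x-x^*\|\le c\kappa\sqrt{e(1+e)}.$$

*Proof.* Let $z_1=(x_1,p_1)\in\Gamma_1$ and $z_2=(x_2,p_2)\in U\Gamma_2$ be nearest to $z$, so that $\|z_1-z_2\|\le e$. Put $y=x_1-b$ and $b'=x_2-y$. Then $\|b'\|\le1+e$ and $\langle p_1,y\rangle\le0$. For $p'\in\partial f^u(b')$,
$$\|y\|^2\le\langle p_2-p',y\rangle\le\big(e+\kappa(2+e)\big)\|y\|.$$
Hence $\|x_2\|\le3\kappa(1+e)$ and $\|p_2\|\le4\kappa^2(1+e)$, which gives the first bound.

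Next choose $z^*=(x^*,p^*)\in\Gamma_1\cap U\Gamma_2$. Monotonicity gives
$$\|x_2-x^*\|^2\le\langle p_2-p^*,x_2-x^*\rangle-\langle p_1-p^*,x_1-x^*\rangle\le e\big(\|z_1-z^*\|+\|z_2-z^*\|\big).$$
The second bound now follows from the first. ∎

The next lemma splits the solution into two orthogonal parts. One has a well-spread direction relative to the first function, and the other relative to the second.

**Lemma 2.** *Let $f_1,f_2$ be convex, and suppose $R\ge1$ satisfies $\|z\|\le R(1+e_U(z))$ for all $z$ and $U$. Let $0<\varepsilon\le1$. One can define, jointly with $U$, a random point $z=(x,p)$, random numbers $\gamma,\lambda,s,t>0$ and random unit vectors $u,v,\hat u,\hat v\in S^\perp$ such that:*

1. *$\|z\|\le3R$, and $z$ is within $\varepsilon$ of both $\Gamma_1$ and $U\Gamma_2$;*
2. *$u\perp v$, $\ x^\perp=su+tv$ and $p^\perp=\gamma tv-\lambda su$;*
3. *$\|\hat u-u\|\le\varepsilon$, $\|\hat v-v\|\le\varepsilon$, and both $\hat u$ and $U^T\hat v$ have density at most $(nR/\varepsilon)^{c(q+1)}$.*

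*Proof.* Throughout, $K$ denotes quantities bounded by $(nR/\varepsilon)^{c(q+1)}$.

*Step 1: Smoothing.* The function $\psi=(f_i+\frac12\|\cdot\|^2)^*$ is convex with $1$-Lipschitz gradient. The graph of $\partial f_i$ consists of the points $(\nabla\psi(y),y-\nabla\psi(y))$. For small $\iota>0$, let $\psi_\iota$ be a mollification of $\psi$ at scale $\iota$, and put
$$\tilde\psi=(1-2\iota)\psi_\iota+\tfrac\iota2\|\cdot\|^2,\qquad\tilde f_i=\tilde\psi^*-\tfrac12\|\cdot\|^2 .$$
Since $\iota I\preceq\nabla^2\tilde\psi\preceq(1-\iota)I$, the function $\tilde f_i$ is smooth and strongly convex, with bounded Hessian.

Comparing points with the same $y$ shows that each point $z$ of the new graph $\tilde\Gamma_i$ is within $O(\iota)(1+\|z\|)$ of $\Gamma_i$. By the hypothesis on $R$, we can therefore fix $\iota$ so that every point within $\varepsilon/2$ of both $\tilde\Gamma_1$ and $U\tilde\Gamma_2$ satisfies claim 1. No later bound depends on $\iota$.

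*Step 2: Construction.* Put $h=\varepsilon/(8\sqrt n)$ and $\delta=h/10$. Let $w_1,w_2\sim N(0,h^2I_{2n})$ be independent of each other and of $U$, and let $\phi_h$ be their density. Define $z=(x,p)$ as the unique point of
$$(\tilde\Gamma_1+w_1)\cap(U\tilde\Gamma_2+w_2).$$
These two sets are the graphs of $-\nabla F_1$ and $\nabla F_2$ for smooth strongly convex functions $F_1,F_2$. Let $A$ and $B$ be their Hessians at $x$. Draw an index $J\in\{0,\dots,n\}$ with probabilities
$$\operatorname{tr}\big(\wedge^jA\,H_j(B)\big)\big/\det(A+B).$$

Call the outcome *good* if $\|w_1\|,\|w_2\|\le\varepsilon/2$ and each of $x^\perp,p^\perp$ is at distance at least $\delta$ from the span of the other. The first requirement fails with probability at most $1/4$, by Markov's inequality. Given $U$ and $w_1-w_2$, the point $z$ is a constant plus $(w_1+w_2)/2\sim N(0,h^2I/2)$. Each distance requirement thus fails with probability at most $1.2\,\delta/h=0.12$. Hence $\mathbb P(\text{good}\mid U)\ge1/2$.

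On a good outcome with $J=j$, choose $\gamma,\lambda>0$ so that
$$\frac{\lambda}{\gamma+\lambda}=\frac{j+1}{n+2},\qquad\langle\gamma x^\perp-p^\perp,\ \lambda x^\perp+p^\perp\rangle=0.\tag{7}$$
The choice is unique, because the inner product is a quadratic in $\gamma+\lambda$ with positive leading coefficient and negative constant term. Define $s,t,u,v$ by
$$\gamma x^\perp-p^\perp=(\gamma+\lambda)su,\qquad\lambda x^\perp+p^\perp=(\gamma+\lambda)tv .$$
Claim 2 follows. It implies $\|p^\perp\|\ge\min(\gamma,\lambda)\|x^\perp\|$, so $\gamma,\lambda\le3(n+1)R/\delta$. Moreover, $j$ is a mode of the binomial distribution with parameters $n$ and $(j+1)/(n+2)$. Therefore
$$\binom nj\lambda^j\gamma^{n-j}\ge\frac{(\gamma+\lambda)^n}{n+1}.\tag{8}$$

*Step 3: The density of $x$.* Write $w_2=(\zeta,\xi)$ and $G_U(y)=\tilde f_2(U^Ty)$. For fixed $w_1,U,\zeta$, the map
$$x\mapsto\xi=-\nabla F_1(x)-\nabla G_U(x-\zeta)$$
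is a diffeomorphism of $\mathbb R^n$ with absolute Jacobian $\det(A+B)$. Change variables and then average over $\zeta$ and $U$. Given $w_1$, the density of $x$ on the event $J=j$ is
$$\operatorname{tr}\big(\wedge^jA\;M_j^h(z)\big),\qquad z=(x,-\nabla F_1(x)),\tag{9}$$
where
$$M_j^h(z)=\mathbb E_U\int\phi_h\big(z-(y,\nabla G_U(y))\big)\,H_j\big(\nabla^2G_U(y)\big)\,dy\succeq0 .$$

The function $M_j^h$ does not depend on $F_1$. For $O\in\mathcal O_S$, it satisfies
$$M_j^h(Oz)=(\wedge^jO)\,M_j^h(z)\,(\wedge^jO)^T.$$
Its trace $m_j^h$ is thus $\mathcal O_S$-invariant. Applying (2) to the maps that fix $S$, $x$ and $p$, we bound (9) by
$$n^{q+2}\binom nj^{-1}m_j^h(z)\operatorname{tr}(\wedge^jA).\tag{10}$$

*Step 4: A bound that does not involve $f_2$.* Formula (9) is valid for any noise level $h'>0$ and any smooth strongly convex $F_1$. Apply it to $F_1(x)=\frac\lambda2\|x\|^2-\langle y_0,x\rangle$. Since the total probability is one,
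$$\lambda^j\int m_j^{h'}(x',\,y_0-\lambda x')\,dx'\le1\qquad\text{for all }\lambda>0,\ y_0\in\mathbb R^n.\tag{11}$$

We convert this into a pointwise bound. Take $h'^2=h^2(1+1/n)$. For $\|\Delta\|\le h/\sqrt n$,
$$\frac{\phi_h(w)}{\phi_{h'}(w+\Delta)}\le\Big(1+\frac1n\Big)^n\exp\frac{\|\Delta\|^2}{2(h'^2-h^2)}\le5 .$$
Hence $m_j^h(z)\le5m_j^{h'}(z')$ whenever $z'$ is within $h/\sqrt n$ of the $\mathcal O_S$-orbit of $z$.

Fix $z$ and $j$ from a good outcome, with $\gamma,\lambda$ as in (7), and put $y_0=\lambda x+p$. Then $y_0$ lies in $T=S+\mathbb Rv$, and $u\perp T$. An orthogonal map $O$ that fixes $T$ sends $z$ to $(Ox,y_0-\lambda Ox)$, where $Ox=x-su+sOu$.

Let $\beta=h/(3Rn)$, and consider the points
$$x'=x-su+y_1+y_2,\qquad y_1\in T^\perp,\quad s\le\|y_1\|\le(1+\beta)s,$$
with $y_2$ in a cube of side $\beta s$ centered at the origin of $T$. They fill a volume of at least $a_{d-1}s^n\beta^{q+2}$. Since $s\sqrt{1+\lambda^2}\le\|z\|\le3R$, each point $(x',y_0-\lambda x')$ is within $3R\beta\sqrt{q+2}\le h/\sqrt n$ of the orbit of $z$. Restricting (11) to these points gives
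$$m_j^h(z)\le\frac{5}{\lambda^j\,a_{d-1}\,s^n\,\beta^{q+2}} .$$

Insert this into (10), and use (8) together with $\gamma^{n-j}\operatorname{tr}(\wedge^jA)\le\det(A+\gamma I)$. At every $(z,j)$ arising from a good outcome, the density (9) is at most
$$K\,\frac{\det(A+\gamma I)}{a_{d-1}\,\|\gamma x^\perp-p^\perp\|^n}.\tag{12}$$

*Step 5: Integration.* Round $\gamma$ up to a multiple $\hat\gamma$ of $\varepsilon\delta/(6nR)$. There are at most $K$ possible pairs $(j,\hat\gamma)$. Put $y=\hat\gamma x-p$ and $\hat u=y^\perp/\|y^\perp\|$.

Rounding changes $\gamma x^\perp-p^\perp$ by at most $\varepsilon/(2n)$ times its length. Thus $\|\hat u-u\|\le\varepsilon$, and (12) remains true with $\hat\gamma$ in place of $\gamma$. Also $\delta\le\|y^\perp\|\le\|y\|\le R_1$ for some $R_1\le(nR/\varepsilon)^c$.

For fixed $\hat\gamma$, the map $x\mapsto y=\hat\gamma x+\nabla F_1(x)$ is injective, and its Jacobian is the determinant in (12). For a Borel subset $\mathcal B$ of the sphere, change variables to $y$, use polar coordinates in $S^\perp$, and sum over $(j,\hat\gamma)$:
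$$\mathbb P(\text{good},\ \hat u\in\mathcal B)\le K\frac{a_d}{a_{d-1}}\,\omega(\mathcal B)\,(2R_1)^q\int_\delta^{R_1}\tau^{-q-1}d\tau\le K\omega(\mathcal B).$$

*Step 6: Symmetry.* Define $\hat v$ by rounding $\lambda$ in the same way. The map $(x,p)\mapsto(U^Tx,-U^Tp)$ turns our construction into the one with $f_1,f_2$ exchanged and $U^T$ in place of $U$. The transformed noises are again Gaussian and independent of each other and of $U$. This map preserves goodness, replaces $J$ by $n-J$, exchanges $\gamma$ and $\lambda$, and replaces $\hat u$ by $U^T\hat v$. Step 5 therefore applies to $U^T\hat v$.

Finally, for each $U$, condition on the outcome being good. This preserves the distribution of $U$ and at most doubles the bounds above. ∎

*Proof of Theorem 1.* Replace $(f^k,g)$ by $(f^k+\frac12\|\cdot\|^2,\ g-\frac12\|\cdot\|^2)$. Both graphs undergo the shear $(x,p)\mapsto(x,p-x)$, which distorts distances by a factor of at most $2$. By Lemma 1, the new pair satisfies the hypothesis of Lemma 2 with $R=24\kappa^2$.

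Apply Lemma 2 with a tolerance $\varepsilon'$ whose reciprocal is an integer, and undo the shear. We obtain $z=(x,p)$ with $\|z\|\le c\kappa^2$, within $2\varepsilon'$ of both original graphs. Let $\gamma$ be one plus the value given by the lemma. Claim 2 gives
$$x-p/\gamma=\mu+\rho u,\qquad\mu\in S,\quad\|\mu\|\le c\kappa^2,\quad 0\le\rho\le c\kappa^2 .$$

Round $1/\gamma$, $\rho$ and the coordinates of $\mu$ up to multiples of $\varepsilon'$, and replace $u$ by $\hat u$. The identity then holds with error at most $c(\kappa^2+\sqrt n)\varepsilon'$. Apply (5) at the point of $\Gamma_1$ nearest to $z$, and use Lemma 1:
$$\|x^*-P_\gamma(\mu+\rho\hat u)\|\le c\kappa\sqrt{\varepsilon'}+c(\kappa^2+\sqrt n)\varepsilon' .$$
Choosing $\varepsilon'$ of order $\varepsilon^2/(n\kappa^2)$ proves the first assertion. Inequality (6) follows by summing over the values of $(\gamma,\rho,\mu)$. ∎

To interpret Theorem 1, let $\chi_1,\dots,\chi_N$ be $1$-Lipschitz functions, such as predictions on unit test vectors. Concentration and a union bound show that, with probability at least $1-\alpha$, one triple $(\gamma,\rho,\mu)$ satisfies
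$$\big|\chi_i(x^*)-\mathbb E_\theta\,\chi_i(P_\gamma(\mu+\rho\theta))\big|\le\varepsilon+c\rho\sqrt{\frac{\log(N\Lambda/\alpha)}{n-q}}\qquad\text{for all }i.$$
The vector of predictions therefore lies near a family with $q+2$ parameters, which is determined by $f^k$ and $S$. Relative to the scale $\rho$, the condition number enters only through its logarithm.

## V. Analysis for the Case where $\mathcal A$ is a Ball

We now take $S=\{0\}$, $\kappa>1$ and $\mathcal A=\{x:\|x\|\le\epsilon_0\}$ with $0\le\epsilon_0\le1$. Let $\mathcal S(\mathcal A,\kappa)$ be the set of $1$-strongly convex functions with $\kappa$-Lipschitz gradient and minimizer in $\mathcal A$. Put
$$\eta_n=\sqrt{\log n/n},\qquad\Theta=[1,\kappa]\times[0,30\kappa^2].$$

A *profile* is a quadruple $\pi=(s,t,s',t')$. To $(\gamma,\rho)\in\Theta$, with $X=P_\gamma(\rho\theta)$, we associate the profile
$$s=\mathbb E\langle X,\theta\rangle,\quad t=\mathbb E\|X-\langle X,\theta\rangle\theta\|,\quad s'=\gamma(\rho-s),\quad t'=\gamma t.\tag{13}$$
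For any profile, define
$$V(\pi)=\min_{|a|\le\epsilon_0}\Big\{\sqrt{(t'-\kappa_+t)^2+(s'+\kappa_+(s-a))^2}-\kappa_-\sqrt{t^2+(s-a)^2}\Big\}.\tag{14}$$
This function is $C$-Lipschitz. We write $V(\gamma,\rho)$ for its value at (13), which can be computed without knowing $g$. The main result of this section is that the scalar inequality $V\le0$ describes all possible distributions of $x^*$, up to a vanishing error.

**Theorem 2.**

*(a) (Necessity.) For every $g\in\mathcal S(\mathcal A,\kappa)$ there is a deterministic pair $(\gamma,\rho)\in\Theta$ such that*
$$V(\gamma,\rho)\le C\eta_n,\qquad W_2\big(x^*,P_\gamma(\rho\theta)\big)\le C\eta_n .$$
*Moreover, $\|x^*-P_\gamma(\rho\hat u)\|\le C\eta_n$ with probability at least $1-1/n$, for a random unit vector $\hat u$ of density at most $Cn^c$.*

*(b) (Sufficiency.) For every $(\gamma,\rho)\in\Theta$ there is $g\in\mathcal S(\mathcal A,\kappa)$ such that*
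$$W_2\big(x^*,P_\gamma(\rho\theta)\big)\le\max\{V(\gamma,\rho),0\}+Cn^{-1/2}.$$

We first identify what determines the parameters. Let $\Gamma_1,\Gamma_2$ be the graphs for $(f^k,g)$. For orthonormal $u,v$, put
$$z_\pi(u,v)=(su+tv,\ t'v-s'u),$$
and define
$$d^1_\pi(u)=\min_{v\perp u}\operatorname{dist}(z_\pi(u,v),\Gamma_1),\qquad d^2_\pi(v)=\min_{u\perp v}\operatorname{dist}(z_\pi(u,v),\Gamma_2).$$
The minima are over unit vectors. Let $v=\Phi_\pi(u)$ and $u=\Psi_\pi(v)$ be measurable choices of minimizers.

Both functions are $1$-Lipschitz in $\pi$. They are also $\|\pi\|$-Lipschitz on the sphere, as one sees by rotating the pair $(u,v)$. Call a profile with nonnegative entries *$\eta$-balanced* if $d^1_\pi$ and $d^2_\pi$ both have $L^2(\omega)$ norm at most $\eta$.

Balance plays the role of the fixed-point equations in [9], [11]. The correlation maps in the next proof are analogous to those used in the analysis of message passing [15].

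**Lemma 3.** *Any two $\eta$-balanced profiles satisfy $\|\pi_1-\pi_2\|\le C\eta$.*

*Proof.* For $\tau\in[-1,1]$, let $(u_1,u_2)$ be a uniformly random pair of unit vectors with inner product $\tau$. Put
$$v_i=\Phi_{\pi_i}(u_i),\qquad F(\tau)=\mathbb E\langle v_1,v_2\rangle.$$
Since $\mathbb E[u_2\mid u_1]=\tau u_1$, and symmetrically, we have $\mathbb E\langle u_i,v_j\rangle=0$ for all $i,j$. Approximating the maps $\Phi_{\pi_i}$ in $L^2$ by continuous maps shows that $F:[-1,1]\to[-1,1]$ is continuous.

Define $G$ in the same way, starting from a uniform pair $(v_1,v_2)$ and putting $u_i=\Psi_{\pi_i}(v_i)$. Choose $\tau$ with $G(F(\tau))=\tau$. Run the first construction at $\tau$ and the second at $F(\tau)$. The vectors $u_1,u_2,v_1,v_2$ then have the same Gram matrix in $L^2$ under both constructions.

Let $(\Delta x,\Delta p)=z_{\pi_1}(u_1,v_1)-z_{\pi_2}(u_2,v_2)$. Its $L^2$ norm $N$ and the number $I=\mathbb E\langle\Delta x,\Delta p\rangle$ are the same in both constructions. In the first, this difference is within $2\eta$ in $L^2$ of a difference of points of $\Gamma_1$. In the second, the same holds for $\Gamma_2$. Monotonicity of $\partial f^k$, and strong monotonicity and Lipschitz continuity of $\nabla g$, give respectively
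$$I\le2\eta N+2\eta^2,\qquad I\ge\frac{(N-2\eta)_+^2}{1+\kappa^2}-2\eta N-2\eta^2 .$$
Hence $N\le C\eta$. Finally, $N\ge\|\pi_1-\pi_2\|$, by the orthogonality of the $u_i$ to the $v_j$ in $L^2$ and the reverse triangle inequality. ∎

*Proof of Theorem 2(a).* Apply Lemma 2 to $(f^k,g)$ with $R=6\kappa^2$ and $\varepsilon=1/n$. It gives $z=z_\pi(u,v)$, where $\pi$ is a random nonnegative profile with $\|\pi\|\le18\kappa^2$. It also gives
$$d^1_\pi(\hat u)\le C/n,\qquad d^2_\pi(U^T\hat v)\le C/n,$$
where $\hat u$ and $U^T\hat v$ have densities at most $Cn^c$.

Take a $1/n$-net of these profiles with at most $Cn^4$ elements. By concentration and a union bound, with probability at least $1-1/n$, every $\pi'$ in the net has $d^1_{\pi'}(\hat u)$ and $d^2_{\pi'}(U^T\hat v)$ within $C\eta_n$ of the corresponding $L^2$ norms. On this event $\pi$ is $C\eta_n$-balanced.

Fix one such value $\pi_0=(s,t,s',t')$. Lemma 3 gives
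$$\mathbb P\big(\|\pi-\pi_0\|\le C\eta_n\big)\ge1-1/n.\tag{15}$$

Next we derive the constraints that $g$ imposes on $\pi_0$. For nonnegative numbers,
$$\sqrt{\alpha^2+\kappa_+^2y^2}\le\kappa_-\sqrt{\tau^2+y^2}+e\quad\Longrightarrow\quad\alpha\le\kappa_-\tau+Ce.\tag{16}$$
Indeed, squaring gives $\alpha^2\le(\kappa_-\tau+e)^2+2e\kappa_-y-\kappa y^2$, and the last two terms sum to at most $e^2\kappa_-^2/\kappa$.

Let $x_g$ minimize $g$. By Markov's inequality, there is a unit vector $v_0$ for which $d^2_{\pi_0}(v_0)$, $d^2_{\pi_0}(-v_0)$ and $|\langle v_0,x_g\rangle|$ are all at most $C\eta_n$. Put $u_\pm=\Psi_{\pi_0}(\pm v_0)$. The points $z_{\pi_0}(u_\pm,\pm v_0)$ are within $C\eta_n$ of $\Gamma_2$, and $(x_g,0)\in\Gamma_2$. So any two of these three points satisfy (4) up to an error $C\eta_n$.

For the first two points, use $s,s'\ge0$ and apply (16) with $y=s\|u_+-u_-\|$. This yields $|t'-\kappa_+t|\le\kappa_-t+C\eta_n$. Hence
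$$|t'-\gamma t|\le C\eta_n\qquad\text{for some }\gamma\in[1,\kappa].$$

For the first and third points, put $a=\langle x_g,u_+\rangle$. Apply (16) with $y$ equal to the distance from $x_g$ to $\operatorname{span}\{u_+,v_0\}$. This yields $V(\pi_0)\le C\eta_n$.

Now put $\rho=s+s'/\gamma\le30\kappa^2$. For any orthonormal $u',v'$, the point $(x',p')=z_{\pi_0}(u',v')$ satisfies $\|x'-p'/\gamma-\rho u'\|\le C\eta_n$. By (5),
$$\|P_\gamma(\rho u')-(su'+tv')\|\le3\operatorname{dist}\big(z_{\pi_0}(u',v'),\Gamma_1\big)+C\eta_n.\tag{17}$$

Taking $(u',v')=(\theta,\Phi_{\pi_0}(\theta))$ in (17) shows that the profile (13) is within $C\eta_n$ of $\pi_0$. Thus $V(\gamma,\rho)\le C\eta_n$.

Taking $(u',v')=(u,v)$, and using (15) and Lemma 1, gives $\|x^*-P_\gamma(\rho\hat u)\|\le C\eta_n$ with probability at least $1-1/n$. This difference is always at most $C$, so its $L^2$ norm is at most $C\eta_n$. The transportation inequality gives $W_2(\hat u,\theta)\le C\eta_n$, and $P_\gamma$ is nonexpansive. ∎

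*Proof of Theorem 2(b).* Use the profile (13). Let $a$ attain the minimum in (14), and put $\eta=\max\{V,0\}$. Let $e_1$ be the first basis vector. For unit $v\perp e_1$, define
$$x(v)=se_1+tv,\qquad p(v)=t'v-s'e_1 .$$
Let $\tilde p(v)$ be the projection of $p(v)$ onto the ball with center $\kappa_+(x(v)-ae_1)$ and radius $\kappa_-\|x(v)-ae_1\|$. Then $\|\tilde p(v)-p(v)\|\le\eta$. Also $\tilde p(v)=\tilde tv-\tilde se_1$ for constants $\tilde s$ and $\tilde t$. Since $\tilde t$ lies between $\gamma t$ and $\kappa_+t$, it belongs to $[t,\kappa t]$.

Consider the triples $(x(v),\tilde p(v),0)$ for $v$ in a finite $1/n$-net, together with
$$\big(ae_1,\ 0,\ \tfrac12\langle\tilde p(v),ae_1-x(v)\rangle\big),$$
whose last entry does not depend on $v$. For each pair of triples, the left side of (3) is zero and the right side is nonnegative. They are therefore interpolated by some $g\in\mathcal S(\mathcal A,\kappa)$. This function satisfies $\|\nabla g(x(v))-p(v)\|\le\eta+C/n$ for all unit $v\perp e_1$.

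Put $\theta=Ue_1$, and write $X=P_\gamma(\rho\theta)=\hat s\theta+\hat t\,Uv$ with $\hat t\ge0$ and a unit vector $v\perp e_1$. The vector $\nabla f^u(X)-\gamma(X-\rho\theta)$ is a subgradient of $f^k+f^u$ at $X$. By strong convexity its norm bounds $\|X-x^*\|$, so
$$\|X-x^*\|\le\eta+C\big(1/n+|\hat s-s|+|\hat t-t|\big).\tag{18}$$
The quantities $\hat s,\hat t$ are $C$-Lipschitz functions of $\theta$ with means $s,t$. Their variances are at most $C/n$, which proves the claim. ∎

## VI. Algorithm and Example

### A. Algorithm

The procedure in [1] searches a grid in $\mathbb R^n$. In our setting, Theorem 2 permits a search over a grid in the plane.

**Algorithm 1: Probable minimizers (ball case)**

**Input:** $f^k$, $\kappa$, $\epsilon_0$.

1. Draw one uniform unit vector $\theta$.
2. For each $(\gamma,\rho)$ in a grid of mesh $n^{-1/2}$ in $\Theta$:
   * compute $X=P_\gamma(\rho\theta)$;
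   * evaluate (13) and (14), with the expectations replaced by their values at $\theta$;
   * keep $X$ if the resulting value of $V$ is at most $C\eta_n$.
3. Return the points kept.

For fixed $\kappa$, the algorithm uses $O(n)$ proximal evaluations. By (5), $P_\gamma(\rho\theta)$ is $C$-Lipschitz in $(\gamma,\rho)\in\Theta$, so the grid introduces an error of at most $Cn^{-1/2}$.

Fix any $n$ statistics that are $1$-Lipschitz. Combine Theorem 2(a) with concentration for $\theta$ and $\hat u$. With probability $1-O(1/n)$, one returned point agrees with $x^*$ on all these statistics to within $C\eta_n$. Conversely, Theorem 2(b) shows that, with the same probability, every retained pair describes the minimizer for some admissible $g$ to within $C\eta_n$ in $W_2$.

### B. Example

Suppose that the known function is also randomly oriented about its own minimizer. That is,
$$f^k(x)=f_0\big(Q^T(x-b)\big),$$
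where $f_0$ is any convex function minimized at $0$, $\|b\|=1$, and $Q$ is Haar distributed independently of $U$. Let $g\in\mathcal S(\{0\},\kappa)$, so the two individual minimizers are at unit distance.

With unfavorable orientations, $x^*$ can be at distance $\frac12\sqrt\kappa$ from the midpoint $b/2$. For instance, in the plane take $b=(1,0)$ and $f^u=\frac12(\kappa x_1^2+x_2^2)$, and let $f^k$ be the indicator of the line through $b$ and $(\frac12,\frac12\sqrt\kappa)$. Random orientations give a smaller exponent.

**Theorem 3.** *Fix $\kappa>1$ and put*
$$r_\kappa=\tfrac12\sqrt{\kappa^{1/2}-1+\kappa^{-1/2}} .$$
*For every $\varepsilon>0$,*
$$\lim_{n\to\infty}\ \sup_{f_0,\,g}\ \mathbb P\big(\|x^*-b/2\|>r_\kappa+\varepsilon\big)=0 .$$
*For a suitable sequence of pairs $(f_0,g)$, $\|x^*-b/2\|\to r_\kappa$ in probability.*

*Proof.* Fix $(\gamma,\rho)\in\Theta$, and put $X=P_\gamma(\rho\theta)$ and $y=\rho\theta-b$. Write $X-b=\beta y+w$ with $w\perp y$. Since $b$ minimizes $f^k$,
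$$\|X-b\|^2\le\langle X-b,y\rangle.\tag{19}$$
Equivalently, $0\le\beta\le1$ and $\|w\|^2\le\beta(1-\beta)\|y\|^2$.

Given $\theta$, the distribution of $w$ is invariant under rotations that fix $y$. Hence
$$\mathbb E\big[\langle w,\theta\rangle^2+\langle w,b\rangle^2+\langle\theta,b\rangle^2\big]\le C/n .$$
Take a grid of mesh $n^{-1/8}$ in $\Theta$. By Markov's inequality, for all $Q$ outside a set of probability $o(1)$, the conditional expectation given $Q$ is at most $n^{-1/2}$ at every grid point.

Fix such a $Q$. Apply Theorem 2(a) and round $(\gamma,\rho)$ to the grid. Then $V(\gamma,\rho)\le o(1)$ and $W_2(x^*,X)=o(1)$. By concentration and (19), with probability $1-o(1)$ over $\theta$, the following relations hold up to errors $o(1)$:
$$s=\beta\rho,\qquad s'=\gamma(1-\beta)\rho,\qquad t^2\le(1-\beta)(1+\beta\rho^2),\qquad\|X-b/2\|^2\le\tfrac14+\beta\rho^2,$$
$$(s'+s)(s'+\kappa s)\le(\gamma-1)(\kappa-\gamma)t^2.\tag{20}$$
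Here (20) is the inequality $V\le0$ for $\epsilon_0=0$. All errors are uniform in $f_0$ and $g$, and all variables are bounded. By compactness, it suffices to treat the case of zero errors.

The left side of (20) is at least $(\sqrt\kappa+1)^2ss'$, and the right side is at most $(\sqrt\kappa-1)^2\gamma t^2$. If $\beta<1$, it follows that
$$(\sqrt\kappa+1)^2\beta\rho^2\le(\sqrt\kappa-1)^2(1+\beta\rho^2),\qquad\text{so}\qquad\beta\rho^2\le\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}.$$
If $\beta=1$, then $t=0$, and (20) forces $\rho=s=0$. In both cases $\|X-b/2\|\le r_\kappa$.

For sharpness, let $f_0$ be the indicator of a subspace of dimension $\lfloor n/2\rfloor$. Then (19) is an equality and $\beta\to1/2$ in probability. Choose
$$\gamma=\sqrt\kappa,\qquad\rho^2=\frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa}.$$
In probability, $\|X-b/2\|\to r_\kappa$, and $(\hat s,\hat t)$ converges to $(s,t)=(\rho/2,\sqrt{2+\rho^2}/2)$. With $s'=\gamma(\rho-s)$ and $t'=\gamma t$, these limits give equality in (20).

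Construct $g$ from this limiting profile as in the proof of Theorem 2(b). It does not depend on $Q$. Inequality (18) holds with $\eta=0$, so $\|x^*-X\|\to0$ in probability. ∎

## VII. Conclusions

We studied the minimizer of the sum of a known convex function and an unknown function of arbitrary shape and random orientation. Up to a polynomial factor in probability, the unknown function can be replaced by a randomly centered isotropic quadratic. For smooth functions with minimizer in a ball, one scalar inequality in two parameters characterizes the possible distributions of the minimizer. This gave a planar search algorithm and a sharp radius of order $\kappa^{1/4}$.

We did not optimize the exponent in Theorem 1 or the dependence on $\kappa$ in Theorem 2. It remains open whether the logarithm in Theorem 2(a) can be removed, and how far exact rotational invariance can be relaxed.

## References

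[1] K. Kuwaranancharoen and S. Sundaram, "On the set of possible minimizers of a sum of known and unknown functions," *American Control Conference*, 2020. arXiv:2003.09035.

[2] K. Kuwaranancharoen and S. Sundaram, "The minimizer of the sum of two strongly convex functions," arXiv:2305.13134, 2023.

[3] M. Zamani, F. Glineur, and J. M. Hendrickx, "On the set of possible minimizers of a sum of convex functions," arXiv:2403.05467, 2024.

[4] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," *Conference on Learning Theory*, 2015.

[5] M. Celentano, A. Montanari, and Y. Wei, "The Lasso with general Gaussian designs with applications to hypothesis testing," *Annals of Statistics*, 2023.

[6] C. Thrampoulidis and B. Hassibi, "Isotropically random orthogonal matrices: Performance of LASSO and minimum conic singular values," *IEEE International Symposium on Information Theory*, 2015.

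[7] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Information and Inference*, 2014.

[8] D. Hug, F. Mussnig, and J. Ulivelli, "Additive kinematic formulas for convex functions," arXiv:2403.06697, 2024.

[9] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Transactions on Information Theory*, 2019.

[10] A. K. Fletcher, P. Pandit, S. Rangan, S. Sarkar, and P. Schniter, "Plug-in estimation in high-dimensional linear inverse problems: A rigorous analysis," *NeurIPS*, 2018.

[11] C. Gerbelot, A. Abbara, and F. Krzakala, "Asymptotic errors for teacher-student convex generalized linear models (or: how to prove Kabashima's replica formula)," *IEEE Transactions on Information Theory*, 2023.

[12] Y. Li and P. Sur, "Spectrum-aware debiasing: A modern inference framework with applications to principal components regression," preprint, 2023.

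[13] K. Asgari, A. Montanari, and B. Saeed, "Local minima of the empirical risk in high dimension: General theorems and convex examples," preprint, 2025.

[14] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Finite free convolutions of polynomials," *Probability Theory and Related Fields*, 2022.

[15] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Transactions on Information Theory*, 2012.

[16] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[17] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *Journal of Functional Analysis*, 2000.

[18] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, pp. 307–345, 2017.
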